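# Identifying Active Constraints Far from Prox-Regularity: A Lower Bound for Stable Polynomials

Claude

*Autonomous unpublished manuscript*

Hare and Lewis derived finite identification, smoothness of the projection and uniqueness of the active manifold from partial smoothness and prox-regularity. We show that the set of monic polynomials of degree $n$ with all roots in the closed left half-plane satisfies these conclusions at every point, and we bound from below how far it is from being prox-regular. In a prox-regular set, nearby points at distance $\varepsilon$ are joined by paths of length $O(\varepsilon)$. For $n\ge17$ we find bounded sequences of pairs of stable polynomials, at distance $\varepsilon\to0$, for which every connecting stable path has diameter at least $c\varepsilon^{\alpha}$, where $\alpha=\min\{14/15,\,20n^{-1/3}\}$. The same bound holds for stable matrices. The proof constructs disconnected sets of stable polynomials with prescribed leading coefficients, answering a question of Debus, Riener and Schabert.

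*Keywords:* Active constraints, partly smooth, prox-regular, stable polynomial, normal embedding, Hurwitz slice

*2020 Mathematics Subject Classification:* Primary: 49J53, 90C31, Secondary: 30C15, 14P10

## 1. Introduction

In 2004 Hare and Lewis [10] carried the finite identification theorems of Burke and Moré [4] and Wright [16] over to nonconvex sets. Their hypotheses were partial smoothness and prox-regularity. They showed by example that the second cannot simply be dropped, and suggested that it is a minimal condition for uniqueness of the active manifold.

Drusvyatskiy and Lewis [7] later showed that identification depends on prox-regularity only for the normal vector in question. Prox-regularity for all normal vectors has strong geometric consequences. In particular the set is "normally embedded": locally, distance measured along paths in the set is comparable to Euclidean distance. Lewis, Nicolae and Tian [13] proved that amenable sets share this property, and proposed a substitute for prox-regularity that also implies it. We ask how much of this geometry a hypothesis can retain if it is to cover the natural examples of identification.

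Our test case is one of the original examples of the subject. In 2001 Burke and Overton [5] proved that the set of stable polynomials is Clarke regular (see also [3]). The persistence of multiple eigenvalues in stability optimization was studied in [2], and the spectral abscissa is among the examples of partial smoothness in [12]. We verify that the stable polynomials satisfy the conclusions of Hare and Lewis at every point.

Our main result is that this set is nevertheless not normally embedded once the degree $n$ reaches 17. Moreover, the best Hölder exponent comparing the two distances is at most $20n^{-1/3}$. Thus no hypothesis that implies normal embedding, or even a Hölder version of it with an exponent independent of the dimension, can cover this example. Artificial sets with such behaviour are easily made from tangent arcs. Here it occurs in the basic constraint set of linear control theory.

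Polynomials with only real roots behave in the opposite way. Work of Arnold [1], Givental [8] and Kostov [11] shows that fixing their leading coefficients leaves a contractible or empty set, and that they form a normally embedded set. In 2024 Debus, Riener and Schabert [6, Sec. 3.2] asked whether fixing the leading coefficients of a real stable polynomial always leaves a connected set. We show that it need not. Disconnected stability regions are familiar for general parametrized families [9]. What matters about the leading coefficients is that they dominate when the roots are scaled towards zero, so a disconnection becomes a metric lower bound.

Section 3 proves the identification results. Section 4 gives an explicit disconnected slice in degree 17. In Section 5 we amplify this example until, for odd $n$, only $O(n^{2/3})$ coefficients need be fixed. Section 6 deduces the lower bound and its consequences.

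## 2. Notation

We follow [15] for the regular and limiting normal cones $\hat N_S$ and $N_S$ and the projection $P_S$. A closed set is *regular* where the two cones agree. It is *prox-regular* at $\bar x$ exactly when $P_S$ is single valued near $\bar x$ [10, Lemma 2.2].

**Definition 2.1 (partly smooth).** A closed set $S$ is *partly smooth* at $\bar x$ relative to a $\mathcal C^2$ manifold $\mathcal M\subseteq S$ through $\bar x$ if $S$ is regular at the points of $\mathcal M$ near $\bar x$, the cone $N_S(\bar x)$ spans $N_{\mathcal M}(\bar x)$, and $N_S$ restricted to $\mathcal M$ is continuous at $\bar x$.

**Definition 2.2 (normally embedded).** A set $S$ is *normally embedded* at $\bar x$ if there is a constant $C$ such that any $x,y\in S$ near $\bar x$ are joined by a path in $S$ of length at most $C|x-y|$.

A set that is prox-regular or amenable at a point is normally embedded there [13].

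We identify the monic polynomial $p(s)=s^n+a_1s^{n-1}+\dots+a_n$ with $(a_1,\dots,a_n)\in\mathbf C^n=\mathbf R^{2n}$. It is *stable* if its roots satisfy $\operatorname{Re}\lambda_j\le0$, and *strictly stable* if they satisfy $\operatorname{Re}\lambda_j<0$. The stable polynomials form a closed semialgebraic set $\mathcal S_n$. Those with real coefficients form the set $\mathcal S_n^{\mathbf R}\subseteq\mathbf R^n$. Zero counts as an imaginary root.

The $k$th *slice* through $p$ is
$$\Sigma_k(p):=\{q\in\mathcal S_n: a_l(q)=a_l(p)\text{ for }l=1,\dots,k\}.$$
By Newton's identities, $(a_1,\dots,a_k)$ and the first $k$ power sums $\pi_l:=\sum_j\lambda_j^l$ are polynomial functions of each other. For $\sigma>0$ the *dilation* $p_\sigma(s):=\sigma^np(s/\sigma)$ preserves stability and multiplies $a_l$ and $\pi_l$ by $\sigma^l$.

We often use *local factorization*. If $\bar p$ is a product of pairwise coprime monic polynomials, then multiplication is an analytic diffeomorphism from a neighbourhood of the tuple of factors onto a neighbourhood of $\bar p$. The product is stable exactly when each factor is.

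**Lemma 2.3 (root estimates).** *Every $p\in\mathcal S_n$ satisfies*
$$\sum_j|\lambda_j|^2\le2|\pi_1|^2+|\pi_2|.\tag{1}$$
*Furthermore, as $\pi=(\pi_1,\dots,\pi_n)\to0$ with $p$ stable,*
$$\operatorname{dist}(\pi_2,(-\infty,0])=O(|\pi|^{3/2}),\qquad\pi_l=O(|\pi|^{3/2})\quad(l\ge3).\tag{2}$$

**Proof.** Write $\lambda_j=x_j+iy_j$ and $\rho^2=\sum|\lambda_j|^2$. The $x_j$ have a common sign, so $\sum|x_j|\le|\pi_1|$. Summing the identity $|\lambda_j|^2=2x_j^2-\operatorname{Re}\lambda_j^2$ gives (1). Hence $\rho=O(|\pi|^{1/2})$. Now (2) follows from $\operatorname{Re}\pi_2\le|\pi_1|^2$, $|\operatorname{Im}\pi_2|\le2\rho|\pi_1|$ and $|\pi_l|\le\rho^l$. □

In particular, slices with $k\ge2$ are compact, as observed in [6, Lemma 2.8].

**Lemma 2.4 (persistence of separation).** *Let $k\ge2$, and let $p$ and $q$ lie in different connected components of $\Sigma_k(p)$. Then there is $\delta>0$ such that every connected set $\Gamma\subseteq\mathcal S_n$ containing points within $\delta$ of both $p$ and $q$ also contains a point $r$ with*
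$$\max_{l\le k}|a_l(r)-a_l(p)|\ge\delta.$$

**Proof.** Otherwise choose a counterexample $\Gamma_j$ for each $\delta=1/j$. By (1) the closures of these sets are uniformly bounded, so a subsequence converges in the Hausdorff metric. A Hausdorff limit of compact connected sets is connected. This limit lies in $\Sigma_k(p)$ and contains $p$ and $q$, a contradiction. □

## 3. Identification for Stable Polynomials

In this section $S$ is either $\mathcal S_n$ or $\mathcal S_n^{\mathbf R}$. We show that the conclusions of [10] hold for $S$, with invariance under dilation doing the work of prox-regularity. We first describe $S$ locally. The regularity and the normal cone in this description are due to Burke and Overton [5]. We include a short proof.

**Lemma 3.1 (local model).** *Near any $\bar p\in S$ there are real-analytic coordinates $\Psi=(x,\xi)$, vanishing at $\bar p$, in which $S=\{\xi\in K\}$ for a closed set $K$. There are also a cone $T$, generated by the negatives of some coordinate vectors, and a diagonal matrix $D$ with positive diagonal, such that:*

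(*i*) *$\operatorname{dist}(\xi,T)=O(|\xi|^{3/2})$ as $\xi\to0$ in $K$;*

(*ii*) *$\langle w,D\xi\rangle=0$ whenever $w\in N_K(\xi)$;*

(*iii*) *$N_K(0)=\hat N_K(0)=T^\circ$, the polar cone of $T$.*

**Proof.** Factor $\bar p$ into a strictly stable polynomial and powers $(s-i\omega)^m$ with distinct $\omega\in\mathbf R$. The coefficients of the strictly stable factor are locally unconstrained, and go into $x$.

For a polynomial near $(s-i\omega)^m$, put the mean imaginary part of its roots into $x$. Then translate the roots vertically to make this mean zero. The power sums of the translated roots give a block $(\xi_1,\dots,\xi_m)\in\mathbf R\times\mathbf C^{m-1}$ of $\xi$, and this block alone decides stability of the factor. In the real case use one block for each $\omega>0$, and a real block, with no translation, for $\omega=0$. Finally shift $x$ so that it vanishes at $\bar p$.

In each block define $T$ by the conditions that $\xi_1,\xi_2\in(-\infty,0]$ and that all later entries vanish, omitting $\xi_2$ if $m=1$. Then (*i*) follows from (2).

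Let $D$ multiply the $l$th entry of each block by $l$. Dilation shows that $e^{tD}K=K$ for all real $t$. This gives (*ii*) for regular normals, and hence for their limits.

Part (*i*) gives $T^\circ\subseteq\hat N_K(0)$. For the remaining inclusion, apply to a single factor $p$ either of the maps
$$p\mapsto p(\cdot+t),\qquad p\mapsto p+tp''\qquad(t\ge0).$$
Both preserve stability. For the second, note that $\operatorname{Re}(p'/p)>0$ on the open right half-plane. Thus $p+i\tau p'$ is stable for real $\tau$, and we compose the cases $\tau=\pm\sqrt t$. Both maps also preserve real coefficients and the mean imaginary part of the roots.

The velocities of these maps at $t=0$ are therefore continuous vector fields having nonpositive inner product with all regular normals to $K$, and so with all normals. At $\xi=0$ the velocities are $(-m,0,\dots,0)$ and $(0,-2m(m-1),0,\dots,0)$ in the chosen block. These vectors generate $T$, so $N_K(0)\subseteq T^\circ$. □

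Let $\mathcal M:=\{\xi=0\}$. This analytic manifold consists of the polynomials near $\bar p$ in which each imaginary root stays on the axis and keeps its multiplicity. For $p\in\mathcal M$,
$$N_S(p)=\hat N_S(p)=\nabla\Psi(p)^*(\{0\}\times T^\circ).\tag{3}$$
Since $T^\circ$ has interior, $S$ is partly smooth at $\bar p$ relative to $\mathcal M$.

The four parts of the next result correspond to Theorems 4.1 and 4.3, Corollary 4.2, Theorem 3.3 and Theorem 6.2 of [10].

**Theorem 3.2 (identification for stable polynomials).** *Let $\bar p\in S$ and $\bar v\in\operatorname{rint}N_S(\bar p)$.*

(*i*) *If $p_j\to\bar p$ and $v_j\to\bar v$, then $p_j\in\mathcal M$ for all large $j$ if and only if $\operatorname{dist}(v_j,N_S(p_j))\to0$.*

(*ii*) *Any manifold relative to which $S$ is partly smooth at $\bar p$ agrees with $\mathcal M$ near $\bar p$.*

(*iii*) *For all small $t>0$, the mappings $P_S$ and $P_{\mathcal M}$ agree and are analytic near $\bar p+t\bar v$.*

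(*iv*) *Let $f$ be $\mathcal C^1$ with $-\nabla f(\bar p)=\bar v$. If $f|_{\mathcal M}$ has a strict local minimum, or quadratic growth, at $\bar p$, then so does $f|_S$.*

**Proof.** By (3), $\bar v=\nabla\Psi(\bar p)^*(0,\bar w)$ with $\bar w\in\operatorname{int}T^\circ$. Lemma 3.1(*i*) then gives $c>0$ with
$$\langle\bar w,\xi\rangle\le-c|\xi|\quad\text{for }\xi\in K\text{ near }0.\tag{4}$$

(*i*) The forward implication follows from (3). For the converse, write $\Psi(p_j)=(x^j,\xi^j)$. There are normals $w_j\in N_K(\xi^j)$ converging to $\bar w$. If $\xi^j\ne0$ infinitely often, then along a subsequence $\xi^j/|\xi^j|$ converges to a unit vector $z\in T$. Lemma 3.1(*ii*) gives $\langle\bar w,Dz\rangle=0$. This is impossible, since $Dz\in T\setminus\{0\}$.

(*ii*) Along any sequence tending to $\bar p$ in such a manifold $\mathcal M'$, there are normals converging to $\bar v$. By (*i*), $\mathcal M'\subseteq\mathcal M$ near $\bar p$. The two manifolds have the same normal space at $\bar p$, hence the same dimension, so they agree locally.

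(*iii*) By (4) and Taylor's theorem, $\langle\bar v,q-\bar p\rangle\le C|q-\bar p|^2$ for $q\in S$ near $\bar p$. After increasing $C$, this holds for all $q\in S$. Hence $P_S(\bar p+t\bar v)=\{\bar p\}$ for $0<t<1/(2C)$.

If $y_j\to\bar p+t\bar v$ and $q_j\in P_S(y_j)$, then $q_j\to\bar p$, and the normals $y_j-q_j$ converge to $t\bar v$. By (*i*), eventually $q_j\in\mathcal M$. Thus $P_S=P_{\mathcal M}$ near $\bar p+t\bar v$. Projection onto the analytic manifold $\mathcal M$ is analytic near $\bar p$.

(*iv*) Put $g=f\circ\Psi^{-1}$. The mean value theorem and (4) give $g(x,\xi)\ge g(x,0)+\frac c2|\xi|$ for small $x$ and small $\xi\in K$. Both claims follow. □

The local model, and hence the theorem, passes to preimages of $S$ under analytic submersions. One example is the epigraph of the root abscissa, via $(p,t)\mapsto p(\cdot+t)$. Another is the set of stable matrices near a nonderogatory matrix, via the characteristic polynomial.

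## 4. A Disconnected Slice

We now turn to the lower bound. Our first goal is a slice that has an isolated point and also contains a second point. We check stability by the following form of the classical Hermite–Biehler criterion (see [14]).

**Lemma 4.1 (interlacing).** *Let $V(u)=\prod_{j=1}^m(v_j-u)$, where $0\le v_1<\dots<v_m$. Let $U$ be a real polynomial of degree less than $m$ with $(-1)^{j-1}U(v_j)>0$ for all $j$. Then $U/V$ is strictly increasing between its poles, and $V(-s^2)+sU(-s^2)$ has no nonzero root with $\operatorname{Re}s\ge0$.*

**Proof.** Partial fractions give $U/V=\sum_jw_j/(v_j-u)$, and the sign conditions say that each $w_j>0$. This proves the first claim.

Let $\operatorname{Re}s\ge0$ and $s\ne0$. If $V(-s^2)=0$, then $sU(-s^2)\ne0$. Otherwise
$$1+\frac{sU(-s^2)}{V(-s^2)}=1+\sum_j\frac{w_j}2\left(\frac1{s-i\sqrt{v_j}}+\frac1{s+i\sqrt{v_j}}\right)$$
has real part at least one. □

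Define
$$\begin{aligned}
A(u)&:=(2-u)(4-u)(200-u)(400-u)(600-u),\\
G(u)&:=(1-u)(3-u)(300-u),\\
\Omega(u)&:=(100-u)(500-u),
\end{aligned}$$
and let $B:=A-\Omega G$. Then $\deg B\le4$, and the signs of $B$ at the five roots of $A$ are $+,-,+,-,+$. Since $A(0)>0$, Lemma 4.1 (interlacing) shows that
$$W(s):=A(-s^2)+sB(-s^2)$$
is strictly stable. It is monic of degree 10.

**Theorem 4.2 (an isolated point).** *Let*
$$P^{\tau}(s):=s^3(s^2+100)(s^2+\tau)W(s),\qquad h^t(s):=t(s^2+s)+10^{-17}t^2(s^2+300).$$

(*i*) *For all small $t>0$, the polynomial $P^{500}+h^t$ is strictly stable.*

(*ii*) *For $500<\tau<600$, the polynomial $P^\tau$ is an isolated point of $\Sigma_{14}(P^\tau)\subseteq\mathcal S_{17}$.*

*Consequently, for some $t>0$ and $\tau>500$, the real polynomials $P^\tau$ and $P^\tau+h^t$ lie in different components of $\Sigma_{14}(P^\tau)$.*

**Proof.** (*i*) With $u=-s^2$ we have $s(P^{500}+h^t)=V(u)+sU(u)$, where
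$$V=u(u\Omega A-t),\qquad U=u^2\Omega B-tu+10^{-17}t^2(300-u).$$
Here $V$ has leading term $-u^9$, and $\deg U\le8$. For small $t>0$ the roots of $V$ are $0$ and eight simple positive roots, which converge as $t\downarrow0$ to
$$0,\ 2,\ 4,\ 100,\ 200,\ 400,\ 500,\ 600.\tag{5}$$
The first of these eight is positive because $\Omega(0)A(0)>0$.

We have $U(0)>0$. At each of the other roots $u\Omega A=t$, and substituting $B=A-\Omega G$ gives
$$U(u)=\frac{t^2}{A(u)^2}H(u),\qquad H(u):=(300-u)\bigl(10^{-17}A(u)^2-(u-1)(u-3)\bigr).$$
Now $A(0)=3.84\cdot10^8$, $A(100)>10^{11}$ and $A(500)>7\cdot10^{11}$, while $A$ vanishes at the other five points of (5). The signs of $H$ at the points (5) are therefore
$$-,\ +,\ -,\ +,\ -,\ +,\ -,\ +.$$
Thus Lemma 4.1 applies for small $t$. Since $P^{500}+h^t$ does not vanish at $0$, it is strictly stable.

(*ii*) Write $P=P^\tau$. Suppose that $P+g_j$ is stable for nonzero complex polynomials $g_j\to0$ of degree at most two. We may assume that
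$$g_j/|g_j|\to g=as^2+bs+c\ne0.$$

Consider first the triple root. Write $P=s^3F$, so that $F(0)>0$. Local factorization gives
$$P+g_j=(s^3+e_1s^2+e_2s+e_3)F_j,$$
where $e_1,e_2,e_3$ and $F_j-F$ are $O(|g_j|)$. The cubic is stable. By Lemma 2.3 (root estimates) and Newton's identities, both $e_3$ and $\operatorname{dist}(e_2,[0,\infty))$ are $o(|g_j|)$. Comparing constant and linear terms yields
$$c=0,\qquad b\in[0,\infty).$$

Next consider a simple root $i\omega$ of $P$. Here $u=\omega^2$ is one of the numbers $100$ and $\tau$, and we call the other $u'$. The nearby root of $P+g_j$ is $i\omega-g_j(i\omega)/P'(i\omega)+O(|g_j|^2)$. Stability therefore gives
$$\operatorname{Re}\frac{g(i\omega)}{P'(i\omega)}\ge0,\qquad\text{where }P'(i\omega)=2u^2(u'-u)W(i\omega).$$
Put $\beta=B/A$. Since $W(i\omega)=A(u)+i\omega B(u)$, we have
$$\operatorname{Re}\bigl(g(i\omega)\overline{W(i\omega)}\bigr)=uA(u)\bigl(\beta(u)b-\operatorname{Re}a-\omega\beta(u)\operatorname{Im}a\bigr).$$
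This quantity is nonnegative for $\omega=\pm10$ and nonpositive for $\omega=\pm\sqrt\tau$.

Both $A(100)$ and $A(\tau)$ are positive. Also $\beta(100)=\beta(500)=1$, so $\beta(\tau)>1$ by Lemma 4.1. The four inequalities thus imply
$$\beta(\tau)b\le\operatorname{Re}a\le b-10|\operatorname{Im}a|.$$
As $b\ge0$, this forces $b=0$ and $a=0$, contradicting $g\ne0$.

For the last assertion, fix $t$ as in (*i*). Strict stability is an open condition, so $P^\tau+h^t$ is strictly stable for $\tau$ slightly larger than $500$. □

Both polynomials are real, so the real slice $\Sigma_{14}(P^\tau)\cap\mathbf R^{17}$ is also disconnected. This answers the question in [6].

## 5. The Disconnected Slice Theorem

The strength of our lower bound depends on how few coefficients must be fixed to separate two polynomials that share almost all of their coefficients.

**Definition 5.1 (split pair).** A pair of integers $(n,k)$ with $2\le k\le n-3$ is *split* if there are real, strictly stable, monic polynomials $p,q$ of degree $n$, with $\deg(q-p)\le2$, that lie in different components of $\Sigma_k(p)$.

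The pair $(17,14)$ is split. Indeed, replacing $s$ by $s+\eta$ makes both polynomials of Theorem 4.2 strictly stable. By Lemma 2.4 (persistence of separation) they remain separated for small $\eta>0$.

To improve a split pair we shrink its roots to scale $\sigma$, and add clusters of $\nu$ roots at distance $\varepsilon$ from $\pm i$. These clusters stay stable under perturbations of size $o(\varepsilon^\nu)$. Yet fixing four more coefficients limits their influence on the small roots to $O(\varepsilon^3)$, however large $\nu$ is.

**Lemma 5.2 (amplification).** *Suppose $(n,k)$ is split, and let $\nu\ge1$ be an integer with*
$$\nu k<3(n-2)\quad\text{and}\quad k+4\le n+2\nu-3.$$
*Then $(n+2\nu,\,k+4)$ is split.*

**Proof.** Take $p,q$ as in Definition 5.1. Choose $\gamma$ with
$$\frac k3<\gamma<\min\left\{\frac{k+1}3,\frac{n-2}\nu\right\},$$
and put $\varepsilon=\sigma^\gamma$. As $\sigma\downarrow0$,
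$$\varepsilon^3=o(\sigma^k),\qquad\sigma^{k+1}=o(\varepsilon^3),\qquad\sigma^{n-2}=o(\varepsilon^\nu).\tag{6}$$
Define real monic polynomials
$$P(s):=p_\sigma(s)\bigl((s+\varepsilon)^2+1\bigr)^\nu,\qquad Q:=P+q_\sigma-p_\sigma.$$
Their difference has degree at most two, and its coefficients are $O(\sigma^{n-2})$. We show that $P$ and $Q$ have the required properties for small $\sigma$.

**(Stability)** Clearly $P$ is strictly stable. By (6), locally uniformly in $s$,
$$\sigma^{-n}Q(\sigma s)\to q(s),\qquad\varepsilon^{-\nu}Q(\pm i+\varepsilon s)\to(\pm i)^n(\pm2i)^\nu(s+1)^\nu.$$
By Rouché's theorem, $Q$ has $n$ roots that converge, after division by $\sigma$, to the roots of $q$. It also has $\nu$ roots of the form $\pm i+\varepsilon(-1+o(1))$ for each sign. These are all its roots, so $Q$ is strictly stable for small $\sigma$.

**(Confinement)** Let $\Gamma$ be the component of $\Sigma_{k+4}(P)$ containing $P$. Fix $L>0$ with
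$$L^2>\max\{2|\pi_1(p)|^2+|\pi_2(p)|,\ 2\nu^2+\nu\}.$$
Let $\Gamma_0$ consist of those $R\in\Gamma$ whose roots can be listed as
$$\sigma\mu_1,\dots,\sigma\mu_n,\qquad\pm i+\varepsilon\zeta_1^\pm,\dots,\pm i+\varepsilon\zeta_\nu^\pm,$$
with all $|\mu_j|\le L$ and $|\zeta_j^\pm|\le L$. For small $\sigma$ the three discs involved are disjoint. The set $\Gamma_0$ is closed in $\Gamma$, and it contains $P$ by (1). Note that all the $\mu_j$ and $\zeta_j^\pm$ lie in the closed left half-plane.

For $R\in\Gamma_0$ put
$$x^\pm=\varepsilon\Bigl(\sum_j\zeta_j^\pm+\nu\Bigr),\qquad y^\pm=\varepsilon^2\Bigl(\sum_j(\zeta_j^\pm)^2-\nu\Bigr).$$
Expand the equations $\pi_l(R)=\pi_l(P)$ by the binomial theorem. For $l=1,\dots,k+4$ we obtain
$$\sigma^l\Bigl(\sum_j\mu_j^l-\pi_l(p)\Bigr)+\sum_\pm\left(l(\pm i)^{l-1}x^\pm+\binom l2(\pm i)^{l-2}y^\pm\right)=O(\varepsilon^3).\tag{7}$$
This estimate and those below are uniform over $\Gamma_0$.

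For $l=k+1,\dots,k+4$, the first term in (7) is $O(\varepsilon^3)$ by (6). The remaining terms form a fixed $4\times4$ linear system in $x^\pm,y^\pm$. Its matrix is invertible. Indeed, a linear relation among its rows gives a polynomial $\varphi=\sum_{l=k+1}^{k+4}c_ls^l$ with $\varphi'(\pm i)=\varphi''(\pm i)=0$. Then $\varphi'/s^k$ has degree at most three and two double roots, so $\varphi=0$.

Hence $x^\pm$ and $y^\pm$ are $O(\varepsilon^3)$, which gives
$$\sum_j\zeta_j^\pm\to-\nu,\qquad\sum_j(\zeta_j^\pm)^2\to\nu.\tag{8}$$
Returning to (7) with $l\le k$, we find
$$\sum_j\mu_j^l-\pi_l(p)=O(\varepsilon^3/\sigma^k)\to0.\tag{9}$$

Apply (1) to each of the three groups $(\mu_j)$, $(\zeta_j^+)$ and $(\zeta_j^-)$. By (8), (9) and the choice of $L$, for small $\sigma$ every $R\in\Gamma_0$ satisfies the strict inequalities $|\mu_j|<L$ and $|\zeta_j^\pm|<L$. By continuity of roots, $\Gamma_0$ is open in $\Gamma$. Therefore $\Gamma_0=\Gamma$.

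**(Separation)** The map $R\mapsto\prod_j(s-\mu_j)$ is continuous on $\Gamma$. Its image is a connected subset of $\mathcal S_n$ containing $p$. By (9), the first $k$ coefficients on this image converge uniformly to those of $p$ as $\sigma\downarrow0$.

If $Q\in\Gamma$ for arbitrarily small $\sigma$, then the corresponding images of $Q$ converge to $q$, by the first step. This contradicts Lemma 2.4. Hence $Q\notin\Gamma$ for all small $\sigma$. □

Iterating the lemma makes $n$ grow like $k^{3/2}$.

**Theorem 5.3 (disconnected slices).** *For every odd $n\ge21$ there is a split pair $(n,k)$ with $k\le18(n-2)^{2/3}$.*

**Proof.** Start from $(n_0,k_0)=(17,14)$. Let $\nu_j$ be the largest integer strictly below $3(n_j-2)/k_j$, and put
$$(n_{j+1},k_{j+1})=(n_j+2\nu_j,\ k_j+4),\qquad d_j=n_j-2-k_j.$$
Then $d_0=1$ and $\nu_j\ge2+3d_j/k_j$. By induction $\nu_j\ge3$, and $d_{j+1}=d_j+2\nu_j-4\ge3$. Lemma 5.2 (amplification) shows that every $(n_j,k_j)$ is split.

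Since $(k+2)^3\ge k^2(k+6)$ for $k>0$,
$$\frac{d_{j+1}}{d_j}\ge1+\frac6{k_j}\ge\left(\frac{k_{j+1}+2}{k_j+2}\right)^{3/2}.$$
Multiplying these inequalities gives $k_j+2\le16d_j^{2/3}$.

Any odd $n\ge21$ can be written as $n_j+2\nu$ with $1\le\nu\le\nu_j$, where $\nu\ge2$ if $j=0$. Then $d_j+2\nu\ge5$, which is the second hypothesis of Lemma 5.2. So $(n,k_j+4)$ is split, and
$$k_j+4\le\tfrac98(k_j+2)\le18d_j^{2/3}\le18(n-2)^{2/3}.\qquad\square$$

## 6. Distance from Prox-Regularity

Dilation turns a split pair into a metric estimate. For $m\ge17$ define
$$\alpha_m:=\min\{14/15,\ 20m^{-1/3}\}.$$

**Theorem 6.1 (lower bound).** *Let $\bar p\in\mathcal S_n$ have an imaginary root $i\omega$ of multiplicity $m\ge17$, and let $\mathcal U$ be any neighbourhood of $\bar p$. Then there are $c>0$ and strictly stable polynomials $p^j\ne q^j$ in $\mathcal U$, with $|p^j-q^j|\to0$, such that every connected set $\Gamma\subseteq\mathcal S_n$ containing $p^j$ and $q^j$ satisfies*
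$$\operatorname{diam}\Gamma\ge c\,|p^j-q^j|^{\alpha_m}.\tag{10}$$
*If $\bar p$ is real and $\omega=0$, as for $\bar p=s^n$, then $p^j$ and $q^j$ can be taken real.*

**Proof.** We first choose a split pair $(n',k)$ with $n'\le m$ and $k\le\alpha_m(n'-2)$. If $\alpha_m=14/15$, take $(17,14)$. Otherwise $m\ge21$. Apply Theorem 5.3 (disconnected slices) to the largest odd $n'\le m$, and note that $18(m-3)^{-1/3}\le20m^{-1/3}$.

Let $p,q$ be the corresponding polynomials, and take $\delta$ from Lemma 2.4. For $0<\sigma\le1$, undoing the dilation shows that any connected subset of $\mathcal S_{n'}$ containing $p_\sigma$ and $q_\sigma$ contains some $r$ with
$$|a_l(r)-a_l(p_\sigma)|\ge\delta\sigma^l\ge\delta\sigma^k\quad\text{for some }l\le k.\tag{11}$$
On the other hand, $|p_\sigma-q_\sigma|=O(\sigma^{n'-2})$.

Write $\bar p=(s-i\omega)^{n'}\bar w$. Move the roots of $\bar w$ slightly to the left, obtaining a strictly stable $w$ for which $\hat p=(s-i\omega)^{n'}w$ is interior to $\mathcal U$. Consider the strictly stable polynomials
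$$p_\sigma(s-i\omega)w(s)\quad\text{and}\quad q_\sigma(s-i\omega)w(s).$$
They converge to $\hat p$ as $\sigma\downarrow0$, and their distance is $O(\sigma^{n'-2})$. They are real when $\bar p$ is real and $\omega=0$.

By local factorization, the factor near $(s-i\omega)^{n'}$ is a Lipschitz function of the polynomial on a fixed ball about $\hat p$. Let $\Gamma\subseteq\mathcal S_n$ be connected and contain both polynomials, with $\sigma$ small. If $\Gamma$ leaves the ball, its diameter is bounded below by a positive constant. Otherwise we apply (11) to the translated factors. In both cases $\operatorname{diam}\Gamma\ge c'\sigma^k$, with $c'>0$ independent of $\sigma$ and $\Gamma$. Since $k\le\alpha_m(n'-2)$, inequality (10) follows along any sufficiently small sequence $\sigma_j\downarrow0$. □

Thus allowing complex coefficients along the path does not remove the obstruction between two real polynomials. Neither does passing to matrices.

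**Corollary 6.2 (stable matrices).** *Let $n\ge17$. There are $c>0$ and bounded sequences of real $n\times n$ matrices $X_j\ne Y_j$, with spectra in the open left half-plane and $|X_j-Y_j|\to0$, such that every connected set of complex matrices that contains $X_j$ and $Y_j$ and has all spectra in the closed left half-plane has diameter at least $c|X_j-Y_j|^{\alpha_n}$.*

**Proof.** Take the companion matrices of the polynomials given by Theorem 6.1 for $\bar p=s^n$ and a bounded $\mathcal U$. The companion map is an isometry for the Frobenius norm. The characteristic polynomial is Lipschitz on bounded sets, and it suffices to consider connected sets of diameter at most one. □

In the next two results, either $S=\mathcal S_n$ and $\bar p\in S$ has an imaginary root of multiplicity $m\ge17$, or $S=\mathcal S_n^{\mathbf R}$ and $\bar p\in S$ has zero as a root of multiplicity $m\ge17$. The first shows that no bi-Lipschitz change of variables brings Theorem 3.2 within the hypotheses of [10].

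**Corollary 6.3 (no prox-regular model).** *Let $\Phi$ be a homeomorphism from a neighbourhood of $\bar p$ in $S$ onto a neighbourhood of $\Phi(\bar p)$ in a set $Y$. Suppose $Y$ is prox-regular, amenable, or merely normally embedded at $\Phi(\bar p)$. If $\Phi$ and $\Phi^{-1}$ are Hölder continuous with exponent $\theta$, then $\theta^2\le\alpha_m$.*

**Proof.** For $p,q\in S$ close to $\bar p$, the points $\Phi(p)$ and $\Phi(q)$ are joined by a path in $Y$ of length $O(|p-q|^\theta)$. This path stays in the domain of $\Phi^{-1}$, and its preimage has diameter $O(|p-q|^{\theta^2})$. Compare this with (10). □

Near a point of prox-regularity, every critical point of a nearest point problem is its global solution [10, Lemma 2.2]. For stable polynomials this fails even when the target is feasible.

**Corollary 6.4 (false projections).** *Every neighbourhood of $\bar p$ contains a strictly stable $q\in S$ and a point $r\ne q$ that locally minimizes $|\cdot-q|$ over $S$.*

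**Proof.** Take $p=p^j$ and $q=q^j$ from Theorem 6.1, with $\mathcal U$ small and $j$ large. Let $\mathbf B$ be the closed ball with centre $q$ and radius $2|p-q|$. By (10), the component of $S\cap\mathbf B$ containing $p$ does not contain $q$. This component is compact. It is also open in $S\cap\mathbf B$, because a semialgebraic set has finitely many components. A point $r$ of the component nearest to $q$ satisfies $|r-q|\le|p-q|$. It is therefore interior to $\mathbf B$, and is a local minimizer over $S$. □

We have not determined the exact exponent. On bounded sets, the roots of $p$ and $q$ can be matched to within $O(|p-q|^{1/n})$ (see [14, Sec. 1.3]). Moving them along line segments gives a path in $\mathcal S_n$ of length $O(|p-q|^{1/n})$. So for $n\ge17$ the best exponent for $\mathcal S_n$ near $s^n$ lies between $1/n$ and $\alpha_n$. The constants in $\alpha_n$ are not optimized: the split pair $(23,18)$ already gives $6/7$ in degree 23. Nor do we claim that 17 is the least degree in which normal embedding fails.
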